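# Three Is the Approximation Threshold for Age of Information with Large and Small Updates under General Interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless monitoring systems carry updates of very different lengths, and interference determines which sources may transmit together. For single-packet updates, randomized scheduling is known to be within a factor 2 of the optimal weighted Age of Information (AoI) under any interference constraints. For updates of different lengths, Zhao, Tripathi and Kadota obtained a factor 3 when one source transmits at a time. We determine the best factor attainable in polynomial time for single-hop networks whose activation sets are given as an explicit list. First, we give a Max-Weight policy with optimality ratio 3 for arbitrary lengths, weights and i.i.d. unreliable links. Second, we prove a sample-path inequality that quantifies the conflict between serving large and small updates. Third, we use it to show that, with $K$ distinct lengths, approximating the optimal AoI within any constant below $3\cdot4^K/(4^K+2)$ is NP-hard, even with reliable links and equal weights. This bound is $8/3$ for two lengths and tends to 3. Thus the threshold is exactly 3 unless P = NP, whereas it is 2 when links are reliable and all updates have one common length. Finally, we extend the hardness, under randomized reductions, to conflict graphs with polynomially many maximal independent sets.

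## I. Introduction

The Age of Information (AoI) of a source is the time since the generation of its freshest delivered update. A position reading may fit in one packet, while an image needs many, and the image reduces the AoI only when its last packet arrives. Zhao, Tripathi and Kadota [1] studied this mix of large and small updates on a channel that serves one source per slot. Their Switching Randomized Policy has optimality ratio at most 3, compared with the classical ratio 2 for single-packet updates [2], [3].

We ask whether this step from 2 to 3 is an artifact of the policy or a property of the problem. We work in the general interference model of [2], in which the scheduler activates a set of sources in every slot.

*Large and small updates need opposite kinds of service.* Suppose that two sources, with update lengths 100 and 1, are activated together in 1% of the slots over reliable links. Table I compares three ways of placing these slots.

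**Table I.** Average AoI of two sources that share the same slots.

| Placement of the slots | Length 100 | Length 1 |
|---|---|---|
| (a) Periodic runs of 100 slots | 5,100.5 | 4,903.0 |
| (b) Independently chosen runs of 100 slots | 10,050.5 | 9,853.0 |
| (c) Independently chosen slots | 14,951.0 | 101.0 |

The large-update ages are close to the proportion $1:2:3$. Only (c), the worst placement for the large update, is good for the small one. A network may still have a schedule that gives each source periodic bursts of its own length. We show that detecting such a schedule is NP-hard, even when the alternative is that no policy does appreciably better than (c).

**Main Contributions.** For networks with explicitly listed activation sets, we prove the following.

- We give a *Max-Weight policy with ratio 3* for arbitrary lengths, weights and i.i.d. unreliable links (Theorem 3). Its weights are in closed form once a convex program has been solved.
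- We prove a *sample-path inequality* showing that a large update can gain over evenly spread service only if its service is uneven on short time scales (Lemma 5). Chaining it across scales gives networks in which no policy improves on slot-by-slot randomization by more than a factor $1+\varepsilon$ (Corollary 8).
- Our main result is that *3 is the approximation threshold* unless P = NP (Theorem 9 and Corollary 10). With $K$ distinct lengths, reliable links and equal weights, every constant factor below
$$\rho_K:=\frac{3\cdot 4^K}{4^K+2}\qquad\Bigl(\rho_1=2,\ \ \rho_2=\tfrac83,\ \ \rho_3=\tfrac{32}{11},\ \dots\Bigr)$$
is NP-hard to achieve. With reliable links and one common length, however large, $2+\varepsilon$ is achievable (Proposition 2). The extra loss is therefore caused by *mixing* lengths.
- Under randomized reductions, the hardness persists for *conflict graphs* whose maximal independent sets are all listed in the input (Theorem 11).

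**Related Work.** The factor 2 for single-packet updates was proved for broadcast networks in [3] and under general interference in [2]. Updates of different lengths on a single channel are studied in [1], [4], [5]. The works closest to ours are [1], [2], [6].

In [1], Zhao *et al.* derive a lower bound and the exact AoI of randomized policies. They also propose a Max-Weight policy whose stated ratio exceeds 6. In [2], Talak *et al.* compute the best stationary policy by a convex program over activation frequencies. Our lower bound and our slot-by-slot randomized policy combine these two works. In [6], Rajagopalan *et al.* allow interference-dependent transmission times but keep the active set fixed until all its updates finish. Their guarantee is 2 plus a network-dependent term.

Exact AoI minimization is NP-hard for finite batches of packets [7], [8]. Our reduction builds on Feige's multi-prover construction for maximum coverage [9], which has also been adapted to concave coverage objectives [10]. The case $K=1$ is essentially that argument applied to AoI. The new content is the interaction between time scales for $K\ge2$. We are not aware of an earlier approximation threshold for updates of different lengths.

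Sec. II sets up the model and Sec. III gives a lower bound. Secs. IV and V analyze randomized and Max-Weight policies. Sec. VI quantifies the cost of mixing lengths, and Sec. VII turns it into hardness of approximation. Longer proofs are in the appendices.

## II. Network Model

There are $N$ sources, and time is divided into slots $t=1,2,\dots$. Source $i$ has weight $\alpha_i>0$, update length $L_i\in\{1,2,\dots\}$ and link reliability $p_i\in(0,1]$. We write $L_{\max}=\max_iL_i$ and $x^+=\max\{x,0\}$, and $\operatorname{avg}$ denotes an arithmetic mean.

**Packet Transmission Process.** The input contains a list $\mathcal A$ of *activation sets*, which are sets of sources. Every source lies in at least one of them. In each slot the scheduler idles or selects a set $A\in\mathcal A$, and any of the sources in $A$ may send one packet each. Let $u_i(t)$ indicate that source $i$ transmits. The packet arrives with probability $p_i$, independently of the past and of the current decision, and the scheduler then learns the outcome. The model of [1] is the case in which all activation sets are singletons.

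**Update Generation Process.** A source can generate an update at the start of any slot $s$, and we call $s$ its *time stamp*. Each packet belongs to one update. An update is delivered when $L_i$ of its packets have arrived.

Our lower bounds allow sources to discard and interleave updates freely. Our policies use the simpler rule of [1]: the source regenerates its update in every slot until a first packet gets through, and then keeps that update until it is delivered.

**Age of Information.** Let $h_i(t)=t-s+1$, where $s$ is the largest time stamp among the updates of source $i$ delivered before slot $t$. Initially $s=1-L_i$.

Under the rule of [1], let $r_i(t)\in\{1,\dots,L_i\}$ be the number of packets remaining in the current update. Let $z_i(t)=t-s'+1$, where $s'$ is the time stamp of that update. The state $(h_i,z_i,r_i)$ then evolves as in [1].

**AoI minimization problem.** For a non-anticipative policy $\pi$, define
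$$J_T^\pi=\frac1T\sum_{t=1}^T\sum_{i=1}^N\alpha_ih_i(t),\qquad J^\pi=\limsup_{T\to\infty}\mathbb E[J_T^\pi],\qquad J^*=\inf_\pi J^\pi .$$
We omit the factor $1/N$ used in [1], since it does not affect ratios.

## III. Lower Bound

Let $\mathcal F$ be the set of vectors $f$ with $f_i=\sum_{A\ni i}\mu_A$ for some $\mu\ge0$ satisfying $\sum_{A}\mu_A\le1$. Define
$$F(f)=\sum_{i=1}^N\alpha_i\Bigl(\frac{L_i}{2p_if_i}+L_i+\frac12\Bigr),\qquad L_B=\min_{f\in\mathcal F}F(f).\tag{1}$$

**Proposition 1.** *Every network satisfies $L_B\le J^*$.*

*Proof.* Activation frequencies limit the number of deliveries, and evenly spaced deliveries minimize the total age. This is the argument of [1], [3]. Appendix A gives it for our model. ∎

Problem (1) is a convex program in $|\mathcal A|$ variables. The ellipsoid method finds $\mu$ with $F(f)\le(1+\gamma)L_B$ in time polynomial in the input size and $\log(1/\gamma)$. For the next two sections, fix such $\mu$ and $f$, and put
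$$q_i=p_if_i,\qquad g_i=\frac{3L_i-1}{2q_i}+1 .$$

## IV. Randomized Policies

The *Switching Randomized Policy* (SRP) activates all of $A$ with probability $\mu_A$, independently in each slot. When all lengths equal $L$, the *block policy* makes this random choice once every $L$ slots and holds it for those slots.

**Proposition 2.** *In every network,*
$$J^{SRP}\le\sum_i\alpha_ig_i\le\Bigl(3-\frac1{L_{\max}}\Bigr)(1+\gamma)L_B.\tag{2}$$
*If $p_i=1$ and $L_i=L$ for all $i$, the block policy has AoI at most $2(1+\gamma)L_B$.*

*Proof.* The value $g_i$ is the age computed in [1] for a source that succeeds with probability $q_i$ in each slot. Appendix B reproves the first inequality in (2). The second follows term by term from (1).

Under the block policy, the age in the $x$th slot of a block is $LG+x$. Here $G\ge1$ counts the blocks back to the previous activation of the source, with block 0 regarded as an activation. Since $\mathbb E[G]\le1/f_i$, the average age is at most $L/f_i+(L+1)/2$. This is at most twice the corresponding term of (1). ∎

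## V. Max-Weight Policy

**Lyapunov Function.** The current age of a source persists for $r_i(t)$ more packet deliveries. Its system time $z_i(t)$ then adds to the age for another $L_i$ deliveries. We therefore use
$$\mathcal L(t)=\sum_i\alpha_i\Bigl(\frac{h_i(t)r_i(t)+z_i(t)L_i}{q_i}+\varphi_i(r_i(t))\Bigr),$$
with a bounded correction $\varphi_i$ defined in Appendix B. Minimizing its drift amounts to one step of policy improvement on the SRP. Zhou and Saad [4] also improve on a randomized policy in this way, with numerically computed value functions.

**Max-Weight policy.** In slot $t$, compute
$$C_i(t)=\frac{\alpha_i}{f_i}\Bigl(h_i(t)-g_i+\frac{L_i+r_i(t)\,\mathbb I_{r_i(t)<L_i}}{q_i}\Bigr).$$
Select a set $A\in\mathcal A$ that maximizes $\sum_{i\in A}C_i(t)^+$, and let its members with $C_i(t)>0$ transmit.

**Theorem 3.** *For every network and every horizon $T$,*
$$\mathbb E[J_T^{MW}]\le\Bigl(1+\frac{11}{T}\max_i\frac{L_i}{q_i}\Bigr)\sum_i\alpha_ig_i .\tag{3}$$
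*With $\gamma=1/(3L_{\max})$, it follows that $J^{MW}\le\bigl(3-1/(3L_{\max}^2)\bigr)J^*$.*

*Proof.* The one-slot drift of $\mathcal L$ equals $\sum_i\alpha_i(g_i-h_i(t))+\sum_i(f_i-u_i(t))C_i(t)$. Max-Weight makes the second sum nonpositive. Appendix B verifies this identity and sums it over time. ∎

**Remark 4.** Suppose that links are reliable and weights are equal. Some vector in $\mathcal F$ has all coordinates at least $1/N$, so $\max_iL_i/q_i=O(N^2L_{\max})$. The ratio 3 is then attained at all horizons beyond a polynomial in $N$ and $L_{\max}$.

## VI. The Cost of Mixing Update Lengths

### A. One Source

For an interval of slots $B$ with first slot $t_B$, define the *truncated age* $h^B(t)=\min\{h(t),\,t-t_B+1\}$ for $t\in B$. It depends only on updates generated in $B$.

**Lemma 5.** *Consider a source with update length $L$. Split $B$ into intervals $I$ of $\tau$ slots each, and let $y_I>0$ be at least the number of packets that the source delivers in $I$. On every sample path and for every $\theta>0$,*
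$$\operatorname*{avg}_{t\in B}h^B(t)\ \ge\ 4\theta-2\theta^2\operatorname*{avg}_I\frac{y_I}{L\tau}-\frac12\operatorname*{avg}_I\frac{L\tau}{y_I}-2\tau-\frac{2\theta^2}{|B|}.\tag{4}$$

*Proof.* We measure how far each update brings the age below a level close to $2\theta$. Jensen's inequality divides this gain among the packets of the update, and the gain per packet is limited by the local rate $y_I/\tau$. See Appendix C. ∎

**Remark 6.** Write $v=y_I/\tau$ for the local rate. After dropping the last two terms and optimizing $\theta$, inequality (4) reads
$$\text{average age}\ \ge\ \frac{2L}{\operatorname{avg}v}-\frac12\operatorname{avg}\frac Lv .$$
A constant rate gives $3L/(2v)$, as in row (c) of Table I. Any improvement at the same mean rate requires a larger $\operatorname{avg}(1/v)$. This is the quantity that governs the age of smaller updates served at a proportional rate.

### B. Many Time Scales

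Fix $K\ge1$ and $\eta\le1/10$ with $1/\eta$ a positive integer. Put $Q=\eta^{-5}$. For each *class* $k=1,\dots,K$, set
$$L_k=Q^{4(k-1)},\qquad m_k=Q^{2(K-k)+1},\qquad P_k=m_kL_k,\qquad\tau_k=QP_k .$$
From here on, the subscript $k$ always refers to a class. The class weights are
$$w_1=\frac{6}{4^K+2},\qquad w_k=\frac{3\cdot4^{k-1}}{4^K+2}\quad(k\ge2).$$
They sum to 1, and $3-w_1=\rho_K$.

**Frames.** A *round* consists of $R$ slots, where $R$ is any positive integer, and a *frame* consists of $\tau_K$ rounds. Let $O$ be a set of slots in a frame. Consider a reliable source of length $L_k$ that knows $O$ in advance and may transmit only in $O$. Let $H_k(O)$ be the least average truncated age it can achieve over the frame, divided by $RP_k$. Note that $0\le H_k(O)\le\tau_K$.

**Random Sources.** A *word* gives each slot of the frame a label or leaves it blank. A *random source of class $k$* selects each label independently with probability $1/m_k$. Let $O_k$ be the set of slots that carry a selected label.

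Repeating a label produces bursts, while using many different labels produces evenly spread service. The next theorem covers every combination of the two.

**Theorem 7.** *Every word with $D$ non-blank slots satisfies*
$$\sum_{k=1}^Kw_k\,\mathbb E[H_k(O_k)]\ \ge\ \frac{\rho_K}{2\,(D/\tau_K+\eta)}-3\eta .$$

*Proof.* We define $\Phi_k$ as the average inverse of the useful service rate on the time scale $\tau_k$. Up to small errors, class 1 costs at least $\Phi_1$, and Lemma 5 shows that class $k\ge2$ costs at least $2\Phi_k-\Phi_{k-1}/2$. The weights make these bounds telescope. Appendix D has the full argument. ∎

The first consequence needs no complexity assumption.

**Corollary 8.** *For every $K$ and $\varepsilon>0$, there is a network with reliable links and $K$ lengths in which $J^*\ge(\rho_K-\varepsilon)L_B$ and some SRP has AoI at most $(1+\varepsilon)J^*$.*

*Proof.* Take $R=1$ and a large label set $\Gamma$. Class $k$ has one source of length $L_k$ for each $X\subseteq\Gamma$ with $|X|\ge(1-\eta)|\Gamma|/m_k$. Its weight is $w_k/P_k$ times the probability that a random source of class $k$ selects exactly $X$. For each label $b$, the sources with $b\in X$ form an activation set.

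For large $|\Gamma|$, the omitted sets $X$ have total probability at most $\eta/\tau_K$ in each class. Theorem 7, applied to each frame, gives $J^*\ge\rho_K/(2+2\eta)-4\eta$.

The uniform choice of $\mu$ gives $f_i\ge(1-\eta)/m_k$ in class $k$. Hence $L_B\le1/(2-2\eta)+\eta$. Since $L_1=1$, the SRP with this $\mu$ has AoI at most $(3-w_1)/(2-2\eta)+\eta$. Now take $\eta$ small. ∎

## VII. Hardness of Approximation

**Theorem 9.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. There are lengths $L_1,\dots,L_K$ and a constant $c$ for which the following problem is NP-hard. The input is a number $\beta>0$ and a network with these lengths, unit weights, reliable links and an explicit list $\mathcal A$. The task is to distinguish between two cases:*

- *(Y) $J^*\le\beta$.*
- *(N) $J_T^\pi>(\rho_K-\varepsilon)\beta$ for every policy $\pi$, every sample path and every $T\ge cN$.*

*Proof.* We reduce from Label Cover. A satisfying labeling lets every class receive periodic bursts of its own length, all at the same time. If no labeling is even weakly consistent, then under any schedule most sources behave like the random sources of Theorem 7. The reduction is in Appendix E. ∎

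Say that a scheduler *efficiently achieves ratio $\rho$* if it meets two conditions. Its decision in slot $t$ takes time polynomial in $t$ and the input size. Also, $\mathbb E[J_T]\le\rho J^*$ for all $T$ beyond a fixed polynomial in the input size. Some requirement on the horizon is necessary, because a long-run average ignores a transient spent on exhaustive search. By Remark 4, Max-Weight efficiently achieves ratio 3 on the networks of Theorem 9.

**Corollary 10.** *Suppose that P ≠ NP, and let $\rho<\rho_K$. On networks with $K$ lengths, no polynomial-time algorithm computes a value in $[J^*,\rho J^*]$, and no deterministic scheduler efficiently achieves ratio $\rho$. The same holds for randomized schedulers if NP ≠ RP.*

*In particular, the infimum of the factors within which $J^*$ can be approximated in polynomial time is 3. For networks with reliable links and one common length, it is 2.*

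*Proof.* Choose $\varepsilon$ with $\rho<\rho_K-\varepsilon$. A value in $[J^*,\rho J^*]$ separates (Y) from (N). So does simulating a deterministic scheduler for polynomially many slots.

For a randomized scheduler in case (Y), Markov's inequality gives $J_T\le(\rho_K-\varepsilon)\beta$ with probability at least $1-\rho/(\rho_K-\varepsilon)$. In case (N) this event never occurs.

Finally, $\rho_K\to3$ and $\rho_1=2$, and Propositions 1 and 2 give the matching upper bounds. ∎

The hardness does not depend on interference among three or more sources.

**Theorem 11.** *The problem in Theorem 9 remains NP-hard under randomized polynomial-time reductions when $\mathcal A$ is the list of all maximal independent sets of a conflict graph on the sources.*

*Proof.* We split every activation set into many random parts and remove the sources that lie on short cycles, in the manner of Erdős's deletion method [13]. Pairwise compatible sources then lie in a common activation set. See Appendix F. ∎

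## VIII. Conclusion

With explicitly listed activation sets and updates of different lengths, Max-Weight is within a factor 3 of the optimal AoI. No smaller constant can be achieved efficiently unless P = NP (or NP = RP, for randomized schedulers). On reliable links the threshold is 2 for one common length and at least $8/3$ for two lengths.

For fixed $K\ge2$, we have only located the threshold in $[\rho_K,3]$. Our hard networks use large, overlapping activation sets, so the hardness results do not apply to the single channel of [1] or to geometric interference models. It would be interesting to characterize the interference structures that allow a factor below 3.

## Appendix A. Proof of Proposition 1

Fix a policy, a horizon $T$ and a source $i$. Let $U$ be the number of its updates delivered before slot $T$. These deliveries cut the horizon into $U+1$ runs. In each run the age starts at $L_i+1$ or more and grows by one per slot. A run of $X$ slots therefore contributes at least $(L_i+\frac12)X+X^2/2$. By the Cauchy–Schwarz inequality,
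$$\frac1T\sum_{t=1}^Th_i(t)\ge L_i+\frac12+\frac{T}{2(U+1)} .$$

Let $f_i^T$ be the expected fraction of the $T$ slots in which the selected set contains $i$. Then $f^T\in\mathcal F$ and $\mathbb E[U]\le p_if_i^TT/L_i$. Jensen's inequality gives
$$\mathbb E[J_T^\pi]\ge\sum_i\alpha_i\Bigl(L_i+\frac12+\frac{L_i}{2(p_if_i^T+L_i/T)}\Bigr).$$
Since $\mathcal F$ is compact, we may let $T\to\infty$ along a subsequence on which $f^T$ converges. This gives $J^\pi\ge L_B$. ∎

## Appendix B. Proof of Theorem 3

**Step 1: The drift of one source.** We drop the index $i$. Put $\kappa(r)=(L+r\,\mathbb I_{r<L})/q$, so that $\sum_{r=1}^L\kappa(r)=L(g-1)$. Define $\varphi(1)=0$ and
$$q\bigl(\varphi(r)-\varphi(r-1)\bigr)=\kappa(r)-g-1+L\,\mathbb I_{r=L}\qquad(2\le r\le L).$$
For $L\ge2$, summing over $r$ gives $q\varphi(L)=g+1-L-\kappa(1)$.

Let $V(h,z,r)=(hr+zL)/q+\varphi(r)$. Let $V^1$ be its value in the next slot if a packet is delivered, and $V^0$ its value otherwise. Recall that $z=1$ whenever $r=L$. There are four cases.

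| Case | Next state, no packet | Next state, packet | $q(V^0-V^1)$ |
|---|---|---|---|
| $r=L=1$ | $(h+1,1,1)$ | $(2,1,1)$ | $h-1$ |
| $r=L>1$ | $(h+1,1,L)$ | $(h+1,2,L-1)$ | $h+1-L+q(\varphi(L)-\varphi(L-1))$ |
| $1<r<L$ | $(h+1,z+1,r)$ | $(h+1,z+1,r-1)$ | $h+1+q(\varphi(r)-\varphi(r-1))$ |
| $r=1<L$ | $(h+1,z+1,1)$ | $(z+1,1,L)$ | $h+1-L-q\varphi(L)$ |

In every case, the last column equals $h-g+\kappa(r)$ and $V^0-V=\kappa(r)$. Thus $\alpha p(V^0-V^1)=C$ and $\alpha\kappa(r)=\alpha(g-h)+fC$. Summing over sources, and conditioning on the state and the decision,
$$\mathbb E[\mathcal L(t+1)-\mathcal L(t)\mid\cdot\,]=\sum_i\alpha_i\bigl(g_i-h_i(t)\bigr)+\sum_i\bigl(f_i-u_i(t)\bigr)C_i(t).\tag{5}$$

**Step 2: Summing the drift.** Under Max-Weight,
$$\sum_iu_iC_i=\max_A\sum_{i\in A}C_i^+\ge\sum_A\mu_A\sum_{i\in A}C_i^+\ge\sum_if_iC_i .$$
The last sum in (5) is therefore nonpositive. Under the SRP it has mean zero, so the rest of the argument applies to both policies.

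Each increment of $\varphi$ has absolute value at most $4L/q^2$, so $|\varphi|\le4L^2/q^2$. The initial state is $(L+1,1,L)$. Hence $V$ never falls more than $11L^2/q^2$ below its initial value. Summing (5) over $t\le T$ gives
$$\mathbb E[J_T]\le\sum_i\alpha_ig_i+\frac{11}T\sum_i\alpha_i\frac{L_i^2}{q_i^2}.$$
Since $L_i/q_i\le g_i$, this proves (3) and the first inequality in (2). The ratio in Theorem 3 follows from (2) and Proposition 1. ∎

## Appendix C. Proof of Lemma 5

Put $\ell=2\theta-2\tau$. Since $h^B\ge\ell-(\ell-h^B)^+$, it suffices to bound $\sum_{t\in B}(\ell-h^B(t))^+$.

Slots with $h^B(t)=t-t_B+1$ contribute at most $(\ell^+)^2/2\le2\theta^2$ in total. In every other slot, the age is determined by an update that was generated and delivered within $B$. We charge the slot to that update.

Consider one such update. Let $x_I$ of its $L$ packets arrive in interval $I$, and let $\nu$ be the number of intervals with $x_I>0$. From its first packet to its last, the update spans $S\ge(\nu-2)\tau$ slots. The ages charged to it are distinct integers larger than $S$. Its charge is therefore at most
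$$\tfrac12\bigl((\ell-S)^+\bigr)^2\le\tfrac12\bigl((2\theta-\nu\tau)^+\bigr)^2 .$$

The numbers $x_I/L$ sum to 1, and
$$2\theta-\nu\tau=\sum_{I:\,x_I>0}\frac{x_I}L\Bigl(2\theta-\frac{L\tau}{x_I}\Bigr).$$
Apply Jensen's inequality to $x\mapsto(x^+)^2$, and then use $x_I\le y_I$. The charge is at most
$$\sum_{I:\,x_I>0}\frac{x_I}{2L}\Bigl(\Bigl(2\theta-\frac{L\tau}{x_I}\Bigr)^{+}\Bigr)^2\le\sum_I\frac{x_I}{2L}\Bigl(2\theta-\frac{L\tau}{y_I}\Bigr)^2 .$$

For each $I$, the values $x_I$ of all updates add up to at most $y_I$. Hence
$$\sum_{t\in B}\bigl(\ell-h^B(t)\bigr)^+\le2\theta^2+\sum_I\Bigl(\frac{2\theta^2y_I}L-2\theta\tau+\frac{L\tau^2}{2y_I}\Bigr).$$
There are $|B|/\tau$ intervals. Dividing by $|B|$ and subtracting from $\ell$ gives (4). ∎

## Appendix D. Proof of Theorem 7

Divide the frame into *level-$k$ blocks* of $\tau_k$ rounds. These partitions are nested. Put $c_k=Q/m_k$. For $k\ge2$, the parameters satisfy
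$$\tau_{k-1}=P_k/Q,\qquad m_kc_{k-1}=1/Q,\qquad c_{k-1}\le c_k .$$

For a level-$k$ block $B$, let $N_B(b)$ be the number of its slots with label $b$. Define
$$\lambda(B)=\sum_b\min\Bigl\{\frac{N_B(b)}{\tau_k},c_k\Bigr\},\qquad\psi(B)=\frac1{\lambda(B)+\eta},\qquad\Phi_k=\operatorname*{avg}_{B\text{ of level }k}\psi(B).$$
We use $\psi(B)\le1/\eta$ and $\lambda(B)\psi(B)\le1$ repeatedly.

Call a label *heavy* in $B$ if $N_B(b)>c_k\tau_k$, and *light* otherwise. Light labels fill at most $\lambda(B)\tau_k$ slots of $B$, and there are at most $\lambda(B)/c_k$ heavy labels. Let $\xi_b$ indicate that the random source of class $k$ selects $b$. Let $\mathcal E$ be the event that it selects no heavy label. Then
$$\mathbb P(\mathcal E^c)\le\frac{\lambda(B)}{c_km_k}=\frac{\lambda(B)}Q.\tag{6}$$

On $B$, the truncated age of the frame is at least $h^B$. In Steps 1 and 2 we fix $B$ and write $\lambda=\lambda(B)$ and $\psi=\psi(B)$. We bound the average of $h^B$ from below by a function of $\xi$ alone. The bounds therefore hold however the source uses its slots.

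**Step 1: The smallest updates.** Let $k=1$ and $m=m_1=P_1$, so that $|B|=RmQ$. View $B$ as a cycle. For an integer $0\le x<Rm/\eta^2$, let $G_{t,x}$ indicate that none of the $x$ slots preceding $t$ carries a selected label.

If $G_{t,x}=1$ and this window does not wrap around, then $h^B(t)\ge x+1$. The window wraps around for only $x$ values of $t$. Thus
$$\operatorname*{avg}_th^B(t)\ge\sum_{0\le x<Rm/\eta^2}\Bigl(\operatorname*{avg}_tG_{t,x}-\frac{x}{RmQ}\Bigr).$$

On average over $t$, the window contains at most $x\lambda/R$ slots with light labels. Light labels are selected independently of $\mathcal E$. By Jensen's inequality,
$$\mathbb E\bigl[\operatorname*{avg}_tG_{t,x}\bigr]\ge\mathbb P(\mathcal E)\Bigl(1-\frac1m\Bigr)^{x\lambda/R}\ge\mathbb P(\mathcal E)\,e^{-\lambda'x/(Rm)},$$
where $\lambda'=(1+\eta^2)(\lambda+\eta)$. The last step uses $1-1/m\ge e^{-1/(m-1)}$ and $m-1\ge\eta^{-2}$.

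The resulting summand decreases in $x$, so the sum dominates the corresponding integral:
$$\frac{\mathbb E[\operatorname{avg}_th^B(t)]}{RP_1}\ge\int_0^{\eta^{-2}}\Bigl(\mathbb P(\mathcal E)e^{-\lambda'y}-\frac yQ\Bigr)dy=\mathbb P(\mathcal E)\frac{1-e^{-\lambda'/\eta^2}}{\lambda'}-\frac\eta2 .$$
We have $e^{-\lambda'/\eta^2}\le e^{-1/\eta}\le\eta^2$. By (6), the right side is at least $\psi(1-\lambda/Q-2\eta^2)-\eta/2\ge\psi-3\eta$. Averaging over blocks gives
$$\mathbb E[H_1(O_1)]\ge\Phi_1-3\eta.\tag{7}$$

**Step 2: Larger updates.** Let $k\ge2$, and let $I$ range over the level-$(k-1)$ blocks inside $B$. Define
$$\tilde N_I(b)=\begin{cases}N_I(b),&b\text{ light in }B,\\ \min\{N_I(b),\,c_{k-1}\tau_{k-1}\},&b\text{ heavy in }B,\end{cases}\qquad Y_I=\eta+\frac{m_k}{\tau_{k-1}}\sum_b\xi_b\tilde N_I(b).$$

On $\mathcal E$, the source delivers at most $y_I=\tau_{k-1}Y_I/m_k$ packets in $I$. Apply Lemma 5 with $\tau=R\tau_{k-1}$ and $\theta=RP_k\psi$. We obtain
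$$\frac{\operatorname{avg}_th^B(t)}{RP_k}\ge4\psi\,\mathbb I_{\mathcal E}-2\psi^2\operatorname*{avg}_IY_I-\frac12\operatorname*{avg}_I\frac1{Y_I}-\frac{2+2\psi^2}Q.\tag{8}$$
This also holds outside $\mathcal E$, where the right side is negative. We take the expectation of each term.

First, (6) gives $4\psi\,\mathbb P(\mathcal E)\ge4\psi-4/Q$.

Second, every label satisfies $\sum_I\tilde N_I(b)\le\min\{N_B(b),c_k\tau_k\}$. Hence $\mathbb E[\operatorname{avg}_IY_I]\le\eta+\lambda=1/\psi$.

Third, $Y_I\ge Z\ge\eta$, where
$$Z=\eta+m_k\sum_b\xi_b\min\Bigl\{\frac{N_I(b)}{\tau_{k-1}},c_{k-1}\Bigr\}.$$
The mean of $Z$ is $\bar Z=1/\psi(I)$, and its variance is at most $m_kc_{k-1}\lambda(I)\le\bar Z/Q$. The identity
$$\frac1Z=\frac1{\bar Z}-\frac{Z-\bar Z}{\bar Z^2}+\frac{(Z-\bar Z)^2}{\bar Z^2Z}$$
then gives $\mathbb E[1/Y_I]\le\psi(I)+1/(Q\eta^2)$.

The errors in (8) total at most $6/Q+5/(2Q\eta^2)\le\eta$. Averaging over $B$ gives
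$$\mathbb E[H_k(O_k)]\ge2\Phi_k-\tfrac12\Phi_{k-1}-\eta.\tag{9}$$

**Step 3: Telescoping.** We have $w_2/2=w_1$, and $w_{k+1}/2=2w_k$ for $k\ge2$. In the weighted sum of (7) and (9), every $\Phi_k$ with $k<K$ therefore cancels. The coefficient of $\Phi_K$ is $\rho_K/2$, including when $K=1$. Hence
$$\sum_kw_k\,\mathbb E[H_k(O_k)]\ge\frac{\rho_K}2\Phi_K-3\eta .$$
The frame is a single level-$K$ block, and its value of $\lambda$ is at most $D/\tau_K$. Thus $\Phi_K\ge1/(D/\tau_K+\eta)$. ∎

## Appendix E. Proof of Theorem 9

A *Label Cover* instance consists of a biregular bipartite graph $(V,V',E)$, alphabets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling $\sigma$ assigns elements of $\Sigma$ to $V$ and elements of $\Gamma$ to $V'$. It satisfies the edge $e=(v,v')$ if $\pi_e(\sigma(v))=\sigma(v')$. The *value* of the instance is the largest fraction of edges that a labeling satisfies.

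We use the following consequence of the PCP theorem [11] and parallel repetition [12], in the biregular form of [9]:

*For every $\delta>0$, there are fixed alphabets for which it is NP-hard to distinguish instances of value 1 from instances of value at most $\delta$.*

**Step 1: The network.** Choose $\eta$ as in Sec. VI-B, small enough that
$$(1-\eta)\bigl(\rho_K/2-11\eta\bigr)>(\rho_K-\varepsilon)\bigl(1/2+\eta\bigr).\tag{10}$$
Put
$$\mathcal J=\mathbb Z_{m_1}\times\dots\times\mathbb Z_{m_K},\qquad M=|\mathcal J|,\qquad\Lambda=\frac{\tau_K}{\eta^2},\qquad\delta=\frac{\eta^2}{M^2\Lambda^2}.$$
Take a Label Cover instance for this $\delta$, and let $n=|V|$.

A *site* $\zeta$ consists of a vertex $v'\in V'$ and a tuple $(e_j)_{j\in\mathcal J}$ of edges at $v'$, with repetitions allowed. Let $v_j(\zeta)$ be the endpoint of $e_j$ in $V$. By biregularity, $v_j(\zeta)$ is uniform on $V$ when $\zeta$ is a uniformly random site.

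For each class $k$, site $\zeta$ and map $\chi:\Gamma\to\mathbb Z_{m_k}$, create a reliable source $(k,\zeta,\chi)$ of length $L_k$. The sources of class $k$ share the total weight $w_k/(nP_k)$ equally. For each $j=(j_1,\dots,j_K)\in\mathcal J$, $v\in V$ and $a\in\Sigma$, list the activation set
$$A(j,v,a)=\bigl\{(k,\zeta,\chi):\ v_j(\zeta)=v,\ \ \chi(\pi_{e_j}(a))=j_k\bigr\}.$$
Since $M$, the $m_k$ and the alphabets are constants, the construction takes polynomial time. Set $\beta=1/2+\eta$.

**Step 2: Value 1 implies (Y).** Let $\sigma$ satisfy all edges, and use rounds of $R=n$ slots. In round $r=0,1,\dots$, put $j_k=\lfloor r/L_k\rfloor\bmod m_k$ for each $k$. Activate the sets $A(j,v,\sigma(v))$, $v\in V$, one per slot.

At a site with vertex $v'$, we have $\pi_{e_j}(\sigma(v_j(\zeta)))=\sigma(v')$ for every $j$. Source $(k,\zeta,\chi)$ therefore gets exactly one slot in each round with $j_k=\chi(\sigma(v'))$, and none in other rounds. These rounds form one run of length $L_k$ in every $P_k$ rounds, and the source sends one update per run.

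In the $x$th round after a run ends, for $1\le x\le P_k$, the age is at most $R(L_k+x)$. The long-run average age is thus at most
$$R\Bigl(L_k+\frac{P_k+1}2\Bigr)\le RP_k\Bigl(\frac12+\eta\Bigr).\tag{11}$$
Summing with the weights gives $J^*\le\beta$.

This also shows that if some source lies in no activation set, then the value is not 1. In that event the reduction outputs a fixed instance of (N).

**Step 3: Small value forces large age.** We allow any round length here, for use in Appendix F.

**Lemma 12.** *Suppose that the value is at most $\delta$. Consider a frame with any round length $R$, and a schedule that selects a listed set in $dn\tau_K$ of its slots and idles in the others. Let $O_i$ be the set of slots in which the selected set contains source $i$. Then*
$$\sum_kw_k\operatorname*{avg}_{i\text{ in class }k}H_k(O_i)\ge\frac{\rho_K}{2(d+\eta)}-2\eta d-5\eta.\tag{12}$$

*Proof.* Each site $\zeta$ defines a word. A slot that selects $A(j,v,a)$ gets the label $\pi_{e_j}(a)$ if $v=v_j(\zeta)$. All other slots are blank. Let $D_\zeta$ be the number of non-blank slots. For a random site, $\mathbb E[D_\zeta]=d\tau_K$.

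Call a site *bad* if some label of its word arises from two different indices $j$. We first show that bad sites are rare. By Markov's inequality, $\mathbb P(D_\zeta>\Lambda)\le d\eta^2$.

Let $S(j,v)$ be the set of all $a$ for which $A(j,v,a)$ is selected in the frame. For $j\ne j'$, let $\mathcal C_{jj'}$ be the event that $S(j,v_j(\zeta))$ and $S(j',v_{j'}(\zeta))$ both have at most $\Lambda$ elements, and that their images under $\pi_{e_j}$ and $\pi_{e_{j'}}$ intersect. Every bad site with $D_\zeta\le\Lambda$ satisfies some $\mathcal C_{jj'}$.

Fix $j\ne j'$ and construct a random labeling by independent choices:

- For each $v\in V$, choose $\sigma(v)$ uniformly from $S(j,v)$.
- For each $v'\in V'$, choose a uniform edge $e'=(\hat v,v')$ at $v'$ and a uniform $a'\in S(j',\hat v)$. Set $\sigma(v')=\pi_{e'}(a')$.

When a set is empty, use an arbitrary label.

Now take a uniform edge $e$, together with the edge $e'$ chosen at its endpoint in $V'$. The pair $(e,e')$ has the same distribution as $(e_j,e_{j'})$ for a random site. The event $\mathcal C_{jj'}$ depends only on this pair. When it occurs, $e$ is satisfied with probability at least $\Lambda^{-2}$. Hence $\mathbb P(\mathcal C_{jj'})\le\Lambda^2\delta$, and a union bound gives
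$$\mathbb P(\zeta\text{ is bad})\le(d+1)\eta^2 .$$

At a site that is not bad, each label $b$ of the word comes from a single index $j(b)$. Source $(k,\zeta,\chi)$ can use the slots labeled $b$ exactly when $\chi(b)=j(b)_k$, and it can use no blank slot. For uniform $\chi$, these events are independent and have probability $1/m_k$. The sources at this site are therefore distributed as the random sources of Theorem 7. Their weighted cost is at least
$$\frac{\rho_K}{2(D_\zeta/\tau_K+\eta)}-3\eta .$$

At a bad site the cost is nonnegative, so the same bound holds after subtracting $3/(2\eta)$. Averaging over sites and applying Jensen's inequality gives (12). ∎

The right side of (12) is convex and decreasing in $d$. At $d=1$ it is at least $\rho_K/2-9\eta$.

**Step 4: Small value implies (N).** Take $R=n$, so that $d\le1$ in every frame. The average age of a class-$k$ source over a frame is at least $nP_kH_k(O_i)$. By Lemma 12, the weighted average age over every frame is at least $\rho_K/2-9\eta$, on every sample path.

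Let $c=\tau_K/\eta$. Since $N\ge n$, complete frames cover at least a fraction $1-\eta$ of any horizon $T\ge cN$. Now (10) gives (N).

**Step 5: Unit weights.** The ratios between the source weights of different classes are rational constants. Replace each source by a constant number of copies, proportional to its weight, that belong to the same activation sets. Both age bounds apply to every copy. After rescaling $\beta$, all weights equal 1. ∎

## Appendix F. Proof of Theorem 11

Start with the network of Step 1 in Appendix E, which we call the *base network*. It has $Mn|\Sigma|$ listed sets, and each source lies in at most $\Delta=M|\Sigma|$ of them. We may assume that $n$ is large, since taking disjoint copies of a Label Cover instance preserves its value.

**Step 1: Splitting the activation sets.** For each class $k$, draw $N'=\lceil n^4\log^2n\rceil$ independent *new sources*. Each is a pair $(i,\omega)$, where $i$ is a uniform base source of class $k$ and $\omega:\mathcal A\to\{1,\dots,n^3\}$ is a uniform random map. It has length $L_k$ and weight $w_k/(n^4P_kN')$.

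For $A\in\mathcal A$ and $1\le x\le n^3$, the *new set* $(A,x)$ consists of the new sources with $i\in A$ and $\omega(A)=x$. Rounds now have $R=n^4$ slots.

**Step 2: Making interference pairwise.** Delete every new source that has one of these properties:

- It shares two new sets with another source.
- It belongs to a triple of sources whose three pairs lie in three distinct new sets.

A new source lies in at most one part of each base set, so the new sets in either configuration come from distinct base sets. Conditioning on the base sources, a given new source is deleted with probability at most
$$\frac{KN'\Delta^2}{n^6}+\frac{(KN')^2\Delta^3}{n^9}=o(1).$$
By Markov's inequality, with probability $1-o(1)$ at most a fraction $\eta/\tau_K$ of each class is deleted.

Let two surviving sources conflict when they share no new set. Take an independent set of this graph with at least two members, and fix two of them. They share exactly one new set $S$. Any third member shares a new set with each of the two. If it did not lie in $S$, we would have one of the two deleted configurations. Hence the whole independent set lies in $S$.

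The independent sets are therefore exactly the subsets of the new sets, restricted to surviving sources. The maximal ones can be listed in polynomial time.

**Step 3: Value 1.** In the schedule of Appendix E, replace each slot that activates $A$ by $n^3$ slots that activate $(A,1),\dots,(A,n^3)$. Each new source gets one slot in the same rounds as its base source. Thus (11) still holds, and $J^*\le1/2+\eta$.

**Step 4: Small value.** Before drawing the new sources, fix a schedule for one frame, that is, a sequence of pairs $(A,x)$ and idle slots. Each map $\omega$ induces a base schedule, which selects $A$ in the slots that select $(A,\omega(A))$ and idles otherwise. The new source $(i,\omega)$ gets exactly the slots that $i$ gets in this base schedule.

For uniform $\omega$, the base schedule has at most $n\tau_K$ non-idle slots in expectation, so $\mathbb E[d]\le1$. By Lemma 12 and Jensen's inequality, the quantity
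$$W=\sum_kw_k\operatorname*{avg}_{\text{new sources of class }k}H_k ,$$
computed before the deletions, has expectation at least $\rho_K/2-9\eta$.

Each class average is a mean of $N'$ independent variables in $[0,\tau_K]$. By Hoeffding's inequality,
$$\mathbb P\bigl(W<\rho_K/2-10\eta\bigr)\le K\exp\bigl(-2N'\eta^2/\tau_K^2\bigr)=\exp\bigl(-\Omega(n^4\log^2n)\bigr).$$
There are only $(M|\Sigma|n^4+1)^{n^4\tau_K}=\exp(O(n^4\log n))$ frame schedules. With probability $1-o(1)$, all of them satisfy $W\ge\rho_K/2-10\eta$.

The deletions remove at most $\eta$ from this weighted sum. Every frame of every policy therefore has weighted average age at least $\rho_K/2-11\eta$. At least $n^4$ sources survive, so (10) gives (N) with the same constant $c$.

Finally, copy sources as in Step 5 of Appendix E to obtain unit weights. Copies of a source lie in the same new sets, so every independent set still lies in a single new set. ∎
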